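# Independence and 2-monotonicity: the exact worst-case price of keeping both

Claude

*Autonomous unpublished manuscript*

**Abstract.** Destercke (2013) stated that any two 2-monotone lower probabilities have a 2-monotone joint model that preserves them and outer-approximates their usual independent products. This statement is incorrect, and we determine exactly what can be guaranteed in its place. Ask a 2-monotone joint model of $N\ge2$ variables to retain a fraction $\lambda_i$ of the $i$th marginal lower probability and to exceed the strong product by at most $\eta$ on events. Such a model exists for all 2-monotone marginals on all finite spaces if and only if $\sum_i\max(\lambda_i-\eta,0)\le1-\eta$. The condition remains necessary when the marginals are identical and independence is tested only on products of events of upper probability one. The proof also shows that, in the worst case, tensor products of polymatroids cannot be approximated within some fixed positive power of the size of the ground set.

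*Keywords:* lower probabilities, independent products, outer approximation, submodular coupling

## 1. Introduction

Two assumptions are often used to make imprecise probabilistic models manageable. Independence lets one assemble a joint model from its marginals, and 2-monotonicity reduces lower expectations to Choquet integrals. The two do not combine well: Destercke [7] showed that strong independence, epistemic irrelevance and epistemic independence can all destroy 2-monotonicity. One may then look for a 2-monotone outer approximation, which can be computed by linear programming [4, 10]. The question is how much information it must give up.

According to Propositions 3 and 4 of [7], nothing need be lost on the marginals, because multiplying their Möbius inverses gives a 2-monotone outer approximation. However, this product is not 2-monotone in general.

The closest results come from matroid theory. There the conjugate of a 2-monotone lower probability is a normalised polymatroid function, and a joint polymatroid function that factorizes on rectangles is called a tensor product. Las Vergnas [9] showed that two matroids need not have a tensor product. Bérczi et al. [1] proved that one exists when one factor is a coverage function, that is, the conjugate of a belief function up to scaling. They also proved that a joint polymatroid function with prescribed marginals always exists if factorization is dropped. Further obstructions, including one between the Fano and non-Fano matroids, are given in [2]. These obstructions rule out exact products, but leave open the possibility of very accurate approximate ones.

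This paper settles the approximate problem in the worst case over finite spaces. Our main result (Theorem 7) describes every combination of marginal accuracy and cautiousness that can be guaranteed. For two variables the condition is
$$\lambda_1+\lambda_2\le1+\eta,$$
whereas [7] claims $\lambda_1=\lambda_2=1$ with $\eta=0$. Sufficiency follows easily from the coupling theorem of [1], and the main contribution is necessity. In particular, for every $\varepsilon>0$ we obtain 2-monotone marginals for which every 2-monotone outer approximation of the strong product gives lower probability at most $\varepsilon$ to some rectangle whose two sides have lower probability at least $1-\varepsilon$.

Section 2 fixes notation and Section 3 examines the Möbius product. Section 4 gives a construction valid for all 2-monotone marginals. The remainder proves that its guarantees are optimal: Section 5 finds a small obstruction, and Section 6 amplifies it. Section 7 illustrates the scope of the result.

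## 2. Preliminaries

All spaces are finite. We refer to [5, 12] for the standard facts recalled here.

### 2.1. 2-monotone lower probabilities

A set function $r$ is *submodular* if $r(E)+r(F)\ge r(E\cup F)+r(E\cap F)$ for all $E,F$. A lower probability $\underline P$ on $\mathcal X$ is *2-monotone* if its conjugate $\overline P(E)=1-\underline P(E^c)$ is monotone and submodular, with $\overline P(\emptyset)=0$ and $\overline P(\mathcal X)=1$.

Such a $\underline P$ is the lower envelope of its credal set $\mathcal M(\underline P)$, the set of probabilities dominating it. For $f\ge0$ its lower expectation is
$$\underline P(f)=\min_{\mu\in\mathcal M(\underline P)}\mu(f)=\int_0^\infty\underline P(f\ge t)\,dt.\tag{1}$$
In particular, $\underline P(f)$ is superadditive in $f$ and affine in $\underline P$. The *vacuous* model gives lower probability zero to every proper subset of $\mathcal X$.

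### 2.2. Joint models and independence

The $i$th marginal of a model $\underline P$ on $\mathcal X_1\times\dots\times\mathcal X_N$ is $\underline P^{(i)}(A)=\underline P(\{x:x_i\in A\})$. Given marginals $\underline P_1,\dots,\underline P_N$, we use two reference models:

- the *strong product* $\underline P_{SI}(f)$ is the least expectation of $f$ under a product $\mu_1\otimes\dots\otimes\mu_N$ with $\mu_i\in\mathcal M(\underline P_i)$;
- the *unknown interaction* model $\underline P_{UI}(f)$ is the least expectation of $f$ under any joint probability whose $i$th marginal lies in $\mathcal M(\underline P_i)$ for each $i$.

The models of epistemic irrelevance and epistemic independence lie between $\underline P_{UI}$ and $\underline P_{SI}$ [6]. We say that $\underline P$ *outer-approximates* $\underline Q$ if $\underline P\le\underline Q$.

We also need the following result, translated from the language of polymatroids.

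**Coupling theorem** ([1, Theorem 3.3]). *Any two 2-monotone lower probabilities on finite spaces are the marginals of a 2-monotone lower probability on the product space.*

By induction, the same holds for $N$ marginals.

## 3. The case of Möbius independence

The Möbius inverse $m$ of $\underline P$ is determined by $\underline P(E)=\sum_{A\subseteq E}m(A)$. The joint model proposed in [7] is
$$\underline P_{MI}(E)=\sum_{A\times B\subseteq E}m_1(A)\,m_2(B).$$
Three states are enough to see that it need not be 2-monotone.

**Example 1.** Let both marginals be $\underline P(A)=\max(|A|-1,0)/2$ on $\{1,2,3\}$. This is 2-monotone. Its Möbius inverse is $1/2$ on pairs, $-1/2$ on the whole space and zero elsewhere. Let $E$ be the complement of $\{(1,1),(2,2)\}$ and $F$ the complement of $\{(3,3)\}$.

The only rectangles of non-zero mass in $E$ are $\{1,3\}\times\{2,3\}$ and its transpose, and neither lies in $F$. Hence $\underline P_{MI}(E)=1/2$ and $\underline P_{MI}(E\cap F)=0$. Also $\underline P_{MI}(F)=1-(\sum_{A\ni3}m(A))^2=3/4$. Therefore
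$$\underline P_{MI}(E)+\underline P_{MI}(F)=\tfrac54>1=\underline P_{MI}(E\cup F)+\underline P_{MI}(E\cap F).$$

The proof of [7, Proposition 3] splits a sum over the rectangles contained in an event into products of marginal sums. This step is not valid for general events.

## 4. Sharing the loss between the marginals

Let $\underline P_1,\dots,\underline P_N$ be 2-monotone, and let $\pi_i$ be the projection onto $\mathcal X_i$. Denote by $\underline P_i^{\uparrow}$ the joint model with upper probability $E\mapsto\overline P_i(\pi_iE)$. It is 2-monotone, because $\pi_i(E\cup F)=\pi_iE\cup\pi_iF$ and $\pi_i(E\cap F)\subseteq\pi_iE\cap\pi_iF$. Its $i$th marginal is $\underline P_i$ and its other marginals are vacuous.

**Definition 1** (Shared-loss model). Let $\underline P_C$ be a 2-monotone joint model with marginals $\underline P_1,\dots,\underline P_N$, as given by the coupling theorem. For non-negative weights with $\eta+\sum_iw_i=1$, set
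$$\underline P_{SL}=\eta\,\underline P_C+\sum_{i=1}^Nw_i\,\underline P_i^{\uparrow}.$$

**Proposition 1.** *The model $\underline P_{SL}$ is 2-monotone. For every proper subset $A$ of $\mathcal X_i$ and every $f$ with values in $[0,1]$,*
$$\underline P_{SL}^{(i)}(A)=(\eta+w_i)\,\underline P_i(A),\qquad\underline P_{SL}(f)\le\eta+(1-\eta)\,\underline P_{UI}(f).$$

*Proof.* Mixtures preserve 2-monotonicity, and the marginals are read off term by term. Let $\mu$ be a joint probability with marginals $\mu_i\in\mathcal M(\underline P_i)$. For every event $E$ we have $\mu(E)\le\mu_i(\pi_iE)\le\overline P_i(\pi_iE)$, so $\mu\in\mathcal M(\underline P_i^{\uparrow})$. By (1), $\underline P_{SL}(f)\le\eta+(1-\eta)\mu(f)$. Minimise over $\mu$. ∎

This construction makes no use of independence, so one might expect to do much better for independent variables. The next two sections show that no better general guarantee exists.

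## 5. The case of rank marginals in different characteristics

Fix distinct primes $p,q$, and put $V=\mathbb F_p^3$ and $W=\mathbb F_q^3$. For a set $A$ of vectors, let $d(A)$ be the dimension of its span. The function $d/3$ is the conjugate of a 2-monotone lower probability on each of $V$ and $W$. On rectangles of $V\times W$ put
$$u(A\times B)=d(A)\,d(B)/9.$$
A *cylinder* is a set $A\times W$ or $V\times B$. A rectangle is *wide* if at least one of its sides spans its vector space. Cylinders, including $\emptyset=\emptyset\times W$, are wide.

Let $\mathcal C$ be the compact convex set of monotone submodular functions $\rho$ on the subsets of $V\times W$ with $\rho(\emptyset)=0$ and $\rho(V\times W)=1$.

For a monotone submodular $r$, define $\operatorname{cl}E=\{z:r(E\cup\{z\})=r(E)\}$. By submodularity, this operator is monotone and idempotent, and $r(\operatorname{cl}E)=r(E)$. A set equal to its closure is called *closed*.

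### 5.1. Factorization is forced

The first lemma is in the spirit of the characterisations of matroid tensor products in [9, 1]. It matters later that its lower bounds involve wide rectangles only.

**Lemma 2.** *If $\rho\in\mathcal C$ satisfies $\rho\le u$ on cylinders and $\rho\ge u$ on wide rectangles, then $\rho=u$ on all rectangles.*

*Proof.* Each wide rectangle lies in a cylinder with the same value of $u$, so $\rho=u$ on wide rectangles. Put $r=9\rho$, and let $I$ be a basis of $V$. Each row $\{v\}\times W$ with $v\in I$ has value 3, and their union has value 9. For any sets $B_v\subseteq W$, submodularity gives
$$9-r\Big(\bigcup_{v\in I}\{v\}\times B_v\Big)\le\sum_{v\in I}\big(3-r(\{v\}\times B_v)\big).$$
Together with subadditivity, this yields
$$r\Big(\bigcup_{v\in I}\{v\}\times B_v\Big)=\sum_{v\in I}r(\{v\}\times B_v).\tag{2}$$
In particular, $\sum_{v\in I}r(\{v\}\times B)=r(I\times B)=3d(B)$ for every basis $I$.

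Any two non-zero vectors lie outside a common plane, so they can be completed to bases by the same two vectors. Thus $r(\{v\}\times B)$ is the same for all $v\ne0$, and equals $d(B)$. Symmetrically, $r(A\times\{w\})=d(A)$ for $w\ne0$. Also $r(V\times\{0\})=0$.

Now let $A_0\subseteq A$ be a basis of the span of $A$. By (2), $r(A_0\times B)=d(A)d(B)$. For each $w\in B$ we have $r(A\times\{w\})=r(A_0\times\{w\})$, so $A\times B\subseteq\operatorname{cl}(A_0\times B)$. Hence $r(A\times B)=d(A)d(B)$. ∎

### 5.2. Factorization is impossible

The idea that a difference of characteristic obstructs tensor products is due to [2, Theorem 1.2 and Section 7.2]. We need it for real-valued functions and for every pair of distinct primes, so we give a direct proof.

**Lemma 3.** *No $\rho\in\mathcal C$ agrees with $u$ on all rectangles.*

*Proof.* Suppose that $r=9\rho$ satisfies $r(A\times B)=d(A)d(B)$. Singletons then have value at most 1. Since replacing $A$ and $B$ by their spans does not change $r(A\times B)$,
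$$\text{a closed set containing }A\times B\text{ contains }\operatorname{span}A\times\operatorname{span}B.\tag{3}$$
We read integer vectors modulo $p$ in the first position of a pair and modulo $q$ in the second. With $e_1,e_2,e_3$ the standard basis of $\mathbb Z^3$, put
$$R_0=\{e_1,e_2,e_3,e_1+e_2,e_2+e_3\},\qquad R=R_0\cup\{e_1-e_3\},\qquad D=\{(c,c):c\in R\}.$$

*Step 1: $r(D)=6$ and $(e_1,e_2)\notin\operatorname{cl}D$.* Let $(a,b,s)$ be one of the triples
$$(e_1,e_2,e_1+e_2),\qquad(e_2,e_3,e_2+e_3),\qquad(e_1,e_3,e_1-e_3).$$
By (3), a closed set containing $D$ and $(a,b)$ contains successively $(a,s)$, $(b,s)$ and $(b,a)$. So the closure of $D\cup\{(e_1,e_2),(e_2,e_3),(e_1,e_3)\}$ contains all nine pairs $(e_i,e_j)$, and has value 9. Since $r(D)\le6$ and each added point contributes at most 1, both claims follow.

*Step 2: five closed sets of value at most 8.* For $c\in R_0$ put
$$K_c=(\{c\}\times W)\cup(V\times\{c\}),\qquad F_c=\operatorname{cl}(D\cup K_c).$$
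Submodularity gives $r(K_c)\le3+3-1=5$. The set $K_c\cup\{(z',z')\}$ contains $\{c,z'\}\times\{c,z'\}$. Hence (3) gives, for $z,z'\in\mathbb Z^3$,
$$z\in\mathbb Zz'+\mathbb Zc\quad\Longrightarrow\quad(z,z)\in\operatorname{cl}\big(K_c\cup\{(z',z')\}\big).\tag{4}$$
Modulo $\mathbb Zc$ and up to sign, every element of $R\setminus\{c\}$ is one of the three representatives below.

| $c$ | representatives |
|---|---|
| $e_1$ or $e_1+e_2$ | $e_2,\ e_3,\ e_2+e_3$ |
| $e_3$ or $e_2+e_3$ | $e_1,\ e_2,\ e_1+e_2$ |
| $e_2$ | $e_1,\ e_3,\ e_1-e_3$ |

It follows that $r(F_c)\le5+3=8$.

*Step 3: if $a,b,c\in R_0$ form a basis of $\mathbb Z^3$, then $F_a\cap F_b\cap F_c=\operatorname{cl}D$.* The union $F_a\cup F_b$ contains $\{a,b,c\}\times\{a,b,c\}$, so
$$r(F_a\cap F_b)\le8+8-9=7.$$
The set $F_a\cap F_b$ contains $D$, $(a,b)$ and $(b,a)$. Thus $(F_a\cap F_b)\cup F_c$ also contains $\{a,b,c\}\times\{a,b,c\}$, and
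$$r(F_a\cap F_b\cap F_c)\le7+8-9=6.$$
This intersection contains $\operatorname{cl}D$ and $r(D)=6$, which proves the claim.

*Step 4: the contradiction.* Call $z\in\mathbb Z^3$ *reached* if $(z,z)\in\operatorname{cl}D$. By (4) and Step 3, $z$ is reached provided that, for each vector $c$ of some basis of $\mathbb Z^3$ contained in $R_0$, it is congruent modulo $\mathbb Zc$ to a multiple of a reached vector.

We show by induction that $a_n=(1,n,0)$, $b_n=(0,n,1)$ and $g_n=(1,n,1)$ are reached for all $n\ge1$. The vectors $a_1$ and $b_1$ belong to $R$. The first row below gives $g_1$. The other three rows, in order, give the induction step.

| $z$ | basis | $z$ is congruent, respectively, to |
|---|---|---|
| $g_1$ | $e_1,\ e_3,\ e_1+e_2$ | $b_1,\ a_1,\ e_3$ |
| $g_{n+1}$ | $e_2,\ e_2+e_3,\ e_1+e_2$ | $g_n,\ a_n,\ b_n$ |
| $a_{n+1}$ | $e_1,\ e_2,\ e_3$ | $(n+1)e_2,\ a_n,\ g_{n+1}$ |
| $b_{n+1}$ | $e_1,\ e_2,\ e_3$ | $g_{n+1},\ b_n,\ (n+1)e_2$ |

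In particular $a_p$ is reached, which means that $(e_1,e_1+pe_2)\in\operatorname{cl}D$. Since $(e_1,e_1)\in D$ and $p$ is invertible modulo $q$, (3) gives $(e_1,e_2)\in\operatorname{cl}D$. This contradicts Step 1. ∎

### 5.3. A probabilistic certificate

We now put the obstruction in a form that can be repeated independently.

**Proposition 4.** *There are a random cylinder $S$ and a random wide rectangle $T$ such that $\mathbb E\,u(S)<\mathbb E\,u(T)$, while*
$$\mathbb E\,r(T)\le\mathbb E\,r(S)\tag{5}$$
*for every monotone submodular real function $r$ on the subsets of $V\times W$.*

*Proof.* For $\rho\in\mathcal C$, a cylinder $S$ and a wide rectangle $T$, put
$$g(\rho;S,T)=\rho(S)-u(S)+u(T)-\rho(T).$$
By Lemmas 2 and 3, each $\rho$ admits a pair with $g>0$, one member of which can be taken empty. By compactness, $\gamma=\min_\rho\max_{S,T}g$ is positive. The minimax theorem gives a random pair $(S_0,T_0)$ with $\mathbb E\,g(\rho;S_0,T_0)\ge\gamma$ for every $\rho\in\mathcal C$.

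Let $c=\min_{\rho\in\mathcal C}\mathbb E[\rho(S_0)-\rho(T_0)]$. Then $|c|\le1$ and $c+\mathbb E[u(T_0)-u(S_0)]\ge\gamma$. Define $(S,T)$ as follows:

- with probability $1/2$, it is $(S_0,T_0)$;
- with probability $|c|/2$, it is $(\emptyset,V\times W)$ if $c\ge0$ and $(V\times W,\emptyset)$ if $c<0$;
- otherwise, it is $(\emptyset,\emptyset)$.

Then $\mathbb E[u(T)-u(S)]\ge\gamma/2$, and for $\rho\in\mathcal C$,
$$\mathbb E[\rho(S)-\rho(T)]=\tfrac12\big(\mathbb E[\rho(S_0)-\rho(T_0)]-c\big)\ge0.$$
Every monotone submodular $r$ has the form $a+b\rho$ with $b\ge0$ and $\rho\in\mathcal C$, so (5) follows. ∎

## 6. Optimality of the shared-loss model

The gap in Proposition 4 may be very small, and we now enlarge it. Two known ideas are used. Composing submodular certificates along maps that preserve unions and intersections is the method of Blasiak, Kleinberg and Lubetzky [3] in network coding. Amplifying a gap between probabilities by monotone Boolean functions is classical; see for instance [11]. Here the special shapes of $S$ and $T$ allow the amplified events to be compared with events built from one variable at a time.

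### 6.1. Tensor powers

Let $V=\mathbb F_p^3$ and let $J$ be a finite set. For $C\subseteq V^J$ put
$$\varphi(C)=3^{-|J|}\dim\operatorname{span}\Big\{\bigotimes_{\nu\in J}x(\nu):x\in C\Big\}.\tag{6}$$
This function is monotone and submodular, with $\varphi(\emptyset)=0$ and $\varphi(V^J)=1$. On monotone combinations of coordinate events it behaves like a product probability.

**Lemma 5.** *Let $C_\nu\subseteq V$ for $\nu\in J$, let $\mathcal F\subseteq\{0,1\}^J$ be upward closed, and let*
$$C=\big\{x\in V^J:(\mathbf 1_{C_\nu}(x(\nu)))_{\nu\in J}\in\mathcal F\big\}.$$
*Then $\varphi(C)=\Pr(\xi\in\mathcal F)$, where the $\xi_\nu$ are independent Bernoulli variables with means $d(C_\nu)/3$.*

*Proof.* Choose $d(C_\nu)$ independent vectors in $C_\nu$ and complete them to a basis $B_\nu$ of $V$. The tensors of the tuples in $\prod_\nu B_\nu$ form a basis of $V^{\otimes J}$. The fraction of these tuples lying in $C$ is $\Pr(\xi\in\mathcal F)$.

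It remains to see that the tensors of these tuples in $C$ span the tensor of every $x\in C$. Expand each $x(\nu)$ in $B_\nu$. When $x(\nu)\in C_\nu$, only vectors of $B_\nu\cap C_\nu$ occur. Since $\mathcal F$ is upward closed, every tuple occurring in the expansion of $\bigotimes_\nu x(\nu)$ lies in $C$. ∎

### 6.2. A marginal that defeats every 2-monotone joint model

Under strong independence, both terms on the left of (7) below are close to 1. The theorem assumes no relation between $\underline P$ and $\underline P_0$.

**Theorem 6.** *For every $N\ge2$ there is a constant $c_N>0$ with the following property. For each $0<\varepsilon\le1/2$ there is a 2-monotone $\underline P_0$ on a space $\mathcal X$ with $|\mathcal X|\le\varepsilon^{-c_N}$ such that, for every 2-monotone $\underline P$ on $\mathcal X^N$, there are events $A_i,H_i\subseteq\mathcal X$ with*
$$\underline P_0(A_i)\ge1-\varepsilon,\qquad\overline P_0(H_i)=1\qquad(i=1,\dots,N)$$
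*and*
$$\underline P\big(x_i\in A_i\text{ for at least two indices }i\big)+\overline P(H_1\times\dots\times H_N)\le1+\varepsilon.\tag{7}$$

*Proof.* Let $p_1<\dots<p_N$ be the first $N$ primes, and put $V_i=\mathbb F_{p_i}^3$. For each pair $i<j$, Proposition 4 gives random subsets $S_{ij},T_{ij}$ of $V_i\times V_j$. We also denote them by $S_{ji},T_{ji}$.

For each wide rectangle, fix a representation as a product and designate one spanning side as *passive*. Call the other side *active*. The value of $u$ is then one third of the dimension spanned by the active side. For $i\ne j$ put
$$\alpha_{ij}=\mathbb E\big[u(S_{ij})\,\mathbf 1\{\text{the }V_i\text{-side of }S_{ij}\text{ is active}\}\big],$$
and define $\beta_{ij}$ in the same way from $T_{ij}$. By Proposition 4 there is $\delta>0$, depending only on $N$, such that
$$\alpha_{ij}+\alpha_{ji}+4\delta\le\beta_{ij}+\beta_{ji}\qquad\text{for all }i\ne j.\tag{8}$$
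Set
$$k=\Big\lceil\frac{\ln(6N^2/\varepsilon^2)}{2\delta^2}\Big\rceil,\qquad\zeta=e^{-2k\delta^2}\le\frac{\varepsilon^2}{6N^2}.$$
By Hoeffding's inequality [8], a binomial variable with $k$ trials exceeds its mean by $k\delta$ or more with probability at most $\zeta$. The same bound holds below the mean.

*Step 1: the marginal.* Let $J_i=\{(j,t):j\ne i,\ 1\le t\le k\}$ and $\mathcal Y_i=V_i^{J_i}$, and let $\varphi_i$ be the function (6) on $\mathcal Y_i$. Take $\mathcal X$ to be the disjoint union of the $\mathcal Y_i$, and set
$$\overline P_0(C)=\min\Big\{1,\ 2\sum_{i=1}^N\varphi_i(C\cap\mathcal Y_i)\Big\}.$$
Truncating a monotone submodular function at a constant preserves both properties, so $\underline P_0$ is 2-monotone. Moreover $|\mathcal X|\le Np_N^{3(N-1)k}$. This is at most $\varepsilon^{-c_N}$ for a suitable $c_N$, since $k=O_N(\ln(1/\varepsilon))$ for $\varepsilon\le1/2$.

From now on, fix a 2-monotone $\underline P$ on $\mathcal X^N$.

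*Step 2: repeating the certificate.* Consider a family $\mathbf R$ of sets $R_{ij,t}\subseteq V_i\times V_j$, indexed by $i<j$ and $1\le t\le k$. Let $G(\mathbf R)$ be the set of $x\in\mathcal Y_1\times\dots\times\mathcal Y_N\subseteq\mathcal X^N$ such that
$$\#\big\{t:(x_i(j,t),x_j(i,t))\in R_{ij,t}\big\}\ge k(\alpha_{ij}+\alpha_{ji}+2\delta)\qquad\text{for all }i<j.$$

Fix all members of the family except one, $R=R_{ij,t}$, and write $\pi(x)=(x_i(j,t),x_j(i,t))$. Then
$$G(\mathbf R)=G_0\cup\big(G_1\cap\pi^{-1}(R)\big),$$
where $G_0$ and $G_1$ are the sets obtained for $R=\emptyset$ and $R=V_i\times V_j$. This expression preserves unions and intersections in $R$. Hence $R\mapsto\overline P(G(\mathbf R))$ is monotone and submodular, and (5) applies to it.

Draw copies $S_{ij,t}$ of $S_{ij}$ and $T_{ij,t}$ of $T_{ij}$, all mutually independent, forming families $\mathbf S$ and $\mathbf T$. Replace the members of $\mathbf T$ by those of $\mathbf S$ one at a time, each time applying (5) conditionally on the other members. We obtain
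$$\mathbb E\,\overline P(G(\mathbf T))\le\mathbb E\,\overline P(G(\mathbf S)).\tag{9}$$

*Step 3: an event containing $G(\mathbf S)$.* For $i\ne j$, let $L_{ij}$ consist of those $y\in\mathcal Y_i$ for which at least $k(\alpha_{ij}+\delta)$ indices $t$ have the following property: the $V_i$-side of $S_{ij,t}$ is active and contains $y(j,t)$. Put
$$L_i=\bigcup_{j\ne i}L_{ij},\qquad A_i=\mathcal X\setminus L_i.$$
If $x\in G(\mathbf S)$, then for each pair $i<j$ we have $x_i\in L_{ij}$ or $x_j\in L_{ji}$. Otherwise the count defining $G(\mathbf S)$ would be below its threshold. Therefore
$$G(\mathbf S)\subseteq U:=\{x\in\mathcal X^N:x_i\in A_i\text{ for at most one }i\}.\tag{10}$$

Given $\mathbf S$, Lemma 5 expresses $\varphi_i(L_{ij})$ as the probability that $k$ independent Bernoulli variables sum to at least $k(\alpha_{ij}+\delta)$. The $t$th variable has mean $u(S_{ij,t})$ if the $V_i$-side is active, and mean zero otherwise. After averaging over $\mathbf S$, the sum is binomial with parameters $k$ and $\alpha_{ij}$. So $\mathbb E\,\varphi_i(L_{ij})\le\zeta$, and by subadditivity
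$$\mathbb E\,\varphi_i(L_i)\le N\zeta.\tag{11}$$

*Step 4: a rectangle contained in $G(\mathbf T)$.* Let $H_i$ consist of those $y\in\mathcal Y_i$ such that, for every $j\ne i$, the vector $y(j,t)$ lies in the $V_i$-side of $T_{ij,t}$

- for every $t$ at which this side is passive, and
- for at least $k(\beta_{ij}-\delta)$ of the indices $t$ at which it is active.

If $x_i\in H_i$ and $x_j\in H_j$ with $i<j$, then $(x_i(j,t),x_j(i,t))\in T_{ij,t}$ for at least $k(\beta_{ij}+\beta_{ji}-2\delta)$ indices $t$. By (8),
$$H_1\times\dots\times H_N\subseteq G(\mathbf T).\tag{12}$$

Apply Lemma 5 to $H_i$. Passive sides span, so their Bernoulli variables equal 1 almost surely. After averaging over $\mathbf T$, the number of active successes for a given $j$ is binomial with parameters $k$ and $\beta_{ij}$. A union bound over $j$ gives
$$\mathbb E\,[1-\varphi_i(H_i)]\le N\zeta.\tag{13}$$

*Step 5: choosing an outcome.* Call an outcome of $(\mathbf S,\mathbf T)$ *good* if $\varphi_i(L_i)\le\varepsilon/2$ and $\varphi_i(H_i)\ge1/2$ for all $i$. For a good outcome, $\underline P_0(A_i)\ge1-\varepsilon$ and $\overline P_0(H_i)=1$. By (11), (13) and Markov's inequality, the probability $b$ that the outcome is not good satisfies
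$$b\le N^2\zeta\,(2/\varepsilon+2)\le3N^2\zeta/\varepsilon\le\varepsilon/2.$$

Let $\Delta=\overline P(H_1\times\dots\times H_N)-\overline P(U)$. Then $\Delta\ge-1$, and (9), (10) and (12) give $\mathbb E\Delta\le0$. If $\Delta>\varepsilon$ held at every good outcome, we would have
$$\mathbb E\Delta\ge\varepsilon(1-b)-b\ge\varepsilon/4>0.$$
So some good outcome has $\Delta\le\varepsilon$. Since $\underline P(U^c)=1-\overline P(U)$, this is (7). ∎

**Remark 1.** Polynomial size is necessary in Theorem 6. Suppose $|\mathcal X|<1/\varepsilon$, and let $K=\{x:\overline P_0(\{x\})>\varepsilon\}$. Then $\overline P_0(K^c)<1$, so $K$ meets every $H$ with $\overline P_0(H)=1$. Also, $K$ lies in every $A$ with $\underline P_0(A)\ge1-\varepsilon$. The 2-monotone model $\underline P(E)=\mathbf 1\{K^N\subseteq E\}$ therefore makes the left side of (7) equal to 2.

### 6.3. The exact trade-off

We can now prove the main result. Statement (ii) below is a strong form of the guarantee and statement (iii) a very weak form, yet they hold for the same parameters.

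**Theorem 7.** *Let $N\ge2$ and $\lambda_1,\dots,\lambda_N,\eta\in[0,1]$. The following are equivalent.*

*(i) $\sum_{i=1}^N\max(\lambda_i-\eta,0)\le1-\eta$.*

*(ii) For all 2-monotone $\underline P_1,\dots,\underline P_N$ on finite spaces, there is a 2-monotone joint model $\underline P$ such that $\lambda_i\underline P_i\le\underline P^{(i)}\le\underline P_i$ on events for every $i$, and*
$$\underline P(f)\le\underline P_{UI}(f)+\eta\qquad\text{for all }f\text{ with values in }[0,1].$$

*(iii) For every 2-monotone $\underline P_0$ on a finite space $\mathcal X$, there is a 2-monotone $\underline P$ on $\mathcal X^N$ such that $\underline P^{(i)}\ge\underline P_0-(1-\lambda_i)$ on events for every $i$, and*
$$\overline P(H_1\times\dots\times H_N)\ge1-\eta\qquad\text{whenever }\overline P_0(H_1)=\dots=\overline P_0(H_N)=1.$$

*The equivalence still holds if, in (ii), $\underline P_{UI}$ is replaced by any model between $\underline P_{UI}$ and $\underline P_{SI}$, or $f$ is restricted to indicators, or both.*

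*Proof.* (i) ⇒ (ii). Choose $w_i\ge\max(\lambda_i-\eta,0)$ with $\sum_iw_i=1-\eta$. Then $\lambda_i\le\eta+w_i\le1$, and Proposition 1 applies.

(ii) ⇒ (iii). Take all marginals equal to $\underline P_0$. Clearly $\lambda_i\underline P_0\ge\underline P_0-(1-\lambda_i)$. If $\overline P_0(H_i)=1$, some $\mu_i\in\mathcal M(\underline P_0)$ is concentrated on $H_i$. So the complement of $\prod_iH_i$ has lower probability zero under $\underline P_{SI}$, and at most $\eta$ under $\underline P$. This argument uses only $\underline P\le\underline P_{SI}+\eta$ on events, so it also covers the weaker variants of (ii).

(iii) ⇒ (i). Let $I=\{i:\lambda_i>\eta\}$. If $|I|\le1$, then (i) is immediate, so assume $|I|\ge2$. Fix $0<\varepsilon\le1/2$. Take $\underline P_0$ from Theorem 6, then $\underline P$ from (iii), and then the events $A_i,H_i$ from Theorem 6.

Put $h(x)=\sum_{i\in I}\mathbf 1_{A_i}(x_i)$. By (7) and (iii), $\underline P(h\ge2)\le\eta+\varepsilon$. Superadditivity and (1) give
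$$\sum_{i\in I}(\lambda_i-\varepsilon)\le\sum_{i\in I}\underline P^{(i)}(A_i)\le\underline P(h)=\sum_{s=1}^{|I|}\underline P(h\ge s)\le1+(|I|-1)(\eta+\varepsilon).$$
Letting $\varepsilon\to0$ yields $\sum_{i\in I}(\lambda_i-\eta)\le1-\eta$. ∎

For outer approximations ($\eta=0$) the condition is $\sum_i\lambda_i\le1$, so the best common fraction that can be guaranteed is $1/N$. At the other end, guaranteeing two exact marginals forces $\eta=1$.

### 6.4. Consequences for two variables

For $N=2$, inequality (7) reads
$$\underline P(A_1\times A_2)+\overline P(H_1\times H_2)\le1+\varepsilon.\tag{14}$$
This gives quantitative forms of the negative results in [7] and [9].

**Corollary 8.** *Let $0<\varepsilon\le1/2$, and let both marginals be the model $\underline P_0$ of Theorem 6 for $N=2$.*

*(a) Every 2-monotone outer approximation of $\underline P_{SI}$ gives lower probability at most $\varepsilon$ to a rectangle $A_1\times A_2$ with $\underline P_0(A_1),\underline P_0(A_2)\ge1-\varepsilon$.*

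*(b) Every 2-monotone joint model with these exact marginals gives upper probability at most $3\varepsilon$ to a rectangle $H_1\times H_2$ with $\overline P_0(H_1)=\overline P_0(H_2)=1$.*

*(c) If $\underline P_{UI}\le\underline Q\le\underline P_{SI}$, then every 2-monotone lower probability on $\mathcal X^2$ differs from $\underline Q$ by at least $(1-3\varepsilon)/2$ on some event.*

*(d) If a monotone submodular function $r$ on the subsets of $\mathcal X^2$ satisfies*
$$\overline P_0(A)\overline P_0(B)\le r(A\times B)\le\kappa\,\overline P_0(A)\overline P_0(B)\qquad\text{for all }A,B,$$
*then $\kappa\ge1/(3\varepsilon)\ge|\mathcal X|^{1/c_2}/3$.*

*Proof.* In (a), the second term of (14) equals 1. In (b), the first term is at least $1-2\varepsilon$ by 2-monotonicity.

In (c), the left side of (14) computed with $\underline Q$ is at least $2-2\varepsilon$. So one of its two terms differs from the corresponding term for $\underline P$ by at least $(1-3\varepsilon)/2$.

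For (d), note that $r(\emptyset)=0$ and $1\le r(\mathcal X^2)\le\kappa$. Applying (14) to $\overline P=r/r(\mathcal X^2)$ and using subadditivity gives
$$1\le r(H_1\times H_2)\le r(A_1^c\times\mathcal X)+r(\mathcal X\times A_2^c)+\varepsilon\,r(\mathcal X^2)\le3\kappa\varepsilon.\qquad∎$$

**Remark 2.** The constant $1/2$ in (c) is optimal. If a probability $\mu$ dominates $\underline Q$, the average of $\mu$ and the vacuous model is 2-monotone and lies within $1/2$ of $\underline Q$ on all events. So the worst-case uniform distance to the 2-monotone models is the same for independent products of 2-monotone marginals as for arbitrary coherent lower probabilities.

## 7. An illustrative example

Theorem 7 concerns guarantees valid for all marginals, and particular marginals may allow more. Return to Example 1, where $\overline P(A)=\min(|A|,2)/2$. With $\eta=0$ and equal weights, the shared-loss model is
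$$\overline P_{SL}(E)=\tfrac14\big(\min(|\pi_1E|,2)+\min(|\pi_2E|,2)\big).$$
It reduces the marginal lower probability of each pair of states from $1/2$ to $1/4$.

Here both marginals are the normalised rank function of the real vectors $v_1=(1,0)$, $v_2=(0,1)$, $v_3=(1,1)$. We may therefore use instead
$$\overline P_\otimes(E)=\tfrac14\dim\operatorname{span}\{v_x\otimes v_y:(x,y)\in E\}.$$
Its conjugate is 2-monotone and has the exact marginals. It also outer-approximates the strong product. Indeed, the extreme points of the marginal credal sets are uniform on pairs, so their products are uniform on four points whose tensors are linearly independent.

This construction works because the two marginals are represented over the same field. The marginal of Theorem 6 contains a block in a different characteristic for each variable, which rules out such a repair.

## 8. Conclusions

The Möbius product does not always provide a 2-monotone outer approximation with exact marginals, and no other construction does. Over all finite spaces, the attainable guarantees are exactly those with $\sum_i\max(\lambda_i-\eta,0)\le1-\eta$. They are the same under strong independence, epistemic irrelevance, epistemic independence and unknown interaction. In this worst-case sense, assuming independence does not improve what a 2-monotone joint model can promise.

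Two questions remain. We have shown that the number of states needed in Theorem 6 is polynomial in $1/\varepsilon$ for fixed $N$, but we have not determined the best exponent. It would also be useful to know the exact trade-off on spaces of a given size, or for restricted families such as probability intervals.
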